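# On Choosing the Levels of Altruism and Spite in Bimatrix Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players with levels of altruism or spite $\lambda_R,\lambda_C\in[-1,1]$ turn a bimatrix game $(R,C)$ into $(R+\lambda_RC,\;C+\lambda_CR)$. For fixed levels in $(-1,1)$, computing a Nash equilibrium is known to be PPAD-complete. We ask whether it becomes easier when the algorithm may choose the levels after seeing the game. Within $(-1,1)^2$ it does not: we give a PPAD-hardness reduction that outputs one game, whose exact equilibria at all these levels solve the original instance. In contrast, the problem takes polynomial time if one level is $\pm1$ and the other is close enough to it, where the distance depends on the game. Together, these results classify every semilinear set of permitted levels into one of three complexity regimes. We also show that spiteful players can simulate altruistic ones exactly, at all non-extreme levels. Finally, at a common level of altruism $1-\mu$, the regret attainable in polynomial time is $\mu^2$, up to factors polynomial in the number of strategies and the payoff denominator, unless PPAD = FP.

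## 1 Introduction

Players often care about each other's payoffs, and this can change the difficulty of finding an equilibrium. Fasoulakis, Bakopoulos, Akasiadis and Chalkiadakis [12] study this effect through the games

$$G_\lambda=(R+\lambda_RC,\;C+\lambda_CR),\qquad \lambda=(\lambda_R,\lambda_C)\in Q=[-1,1]^2 .$$

At $(1,1)$ the game has common payoffs, and at $(-1,-1)$ it is zero-sum. We call these two easy points the *poles*. At each fixed $\lambda\in(-1,1)^2$, they show that computing a Nash equilibrium is PPAD-complete. They then propose an algorithm that reduces regret by treating the levels as variables, and optimizing levels and strategies in turn.

Their hardness theorem does not apply to the task that this algorithm attempts. Its hard game is built for a known $\lambda$, and an algorithm that controls $\lambda$ can move elsewhere. This leads to our question.

*If an algorithm may choose how altruistic or spiteful the players are, how much freedom does it need in order to find an equilibrium efficiently?*

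One might expect that it suffices to come very close to a pole. We show that this is false, and that the answer depends on whether the pole is approached along the boundary of $Q$. Our contributions are the following.

First, spite can simulate altruism. Every game $G$ has a polynomial-size companion whose equilibria at $\lambda$ project onto the equilibria of $G$ at $-\lambda$, for all $\lambda\in(-1,0]^2$ at once (Theorem 1).

Second, one game can be hard at all levels in $(-1,1)^2$. The reduction in fact covers all of $Q$ except four boundary segments at the poles, of any prescribed positive length (Theorem 2).

Third, this exception is necessary. Every game has four such segments on which an exact equilibrium can be found in polynomial time (Theorem 3).

Now fix a nonempty semilinear set $\Lambda\subseteq Q$ of permitted levels, and let the algorithm output both $\lambda\in\Lambda$ and a strategy profile. We obtain a complete classification (Theorem 4).

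| Permitted levels | Example | Exact equilibrium | Regret at most $\varepsilon$ |
|---|---|---|---|
| The closure of $\Lambda\cap\partial Q$ contains a pole | $\{-1\}\times(-1,0]$ | polynomial time | polynomial time |
| Otherwise, the closure of $\Lambda$ contains a pole | $(-1,1)^2$ | PPAD-complete | time polynomial in the game size and $\log(1/\varepsilon)$ |
| Otherwise | $[-0.99,0.99]^2$ | PPAD-complete | PPAD-complete for inverse-polynomial $\varepsilon$ |

The first example is easy although each of its points is hard on its own. The second separates exact computation from exponentially accurate computation, which are equivalent for ordinary bimatrix games.

Last, at a common level of altruism $1-\mu$, the regret guarantee in [12] is $\mu$. For $n$ strategies and payoffs in $\{0,1/M,\dots,1\}$, we obtain $\min\{\mu,3nM\mu^2\}$, again with maximum social welfare. Beating $\mu^2$ by a suitable polynomial factor is PPAD-hard, even if the algorithm chooses $\mu>0$ (Theorem 5).

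## 2 Preliminaries

**Basic game-theoretic concepts.** The players are Row and Column, and $n$ is the larger of their numbers of pure strategies. The *regret* of a player is the most she can gain by deviating. A profile is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if both regrets are at most $\varepsilon$, and a Nash equilibrium (NE) if both are zero. A pure strategy is *used* if it has positive probability. A profile is an $\eta$-well-supported equilibrium ($\eta$-WSNE) if each used strategy earns within $\eta$ of a best response. The following conversion is standard [6].

**Lemma 1.** *Suppose that the entries of each payoff matrix lie in an interval of length $T$, and let $0<\eta\le T$. From an $\eta^2/(8T)$-NE one can compute an $\eta$-WSNE in polynomial time.*

*Proof.* Delete the strategies that earn more than $\eta/2$ below a best response, and renormalize. Each player loses probability at most $\eta/(4T)$, so the payoff of each pure strategy changes by at most $\eta/4$. ∎

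**Altruism and spite.** For $G=(R,C)$, put $S=R+C$ and $D=R-C$. Then

$$2G_\lambda=\big((1+\lambda_R)S+(1-\lambda_R)D,\;\;(1+\lambda_C)S-(1-\lambda_C)D\big).\tag{1}$$

Input games are *normalized*: their entries lie in $\{0,1/M,\dots,1\}$, for an integer $M$ written in binary. In constructions we allow arbitrary rational entries. To normalize, we apply the same increasing affine map to both matrices. This preserves the equilibria of every $G_\lambda$ and multiplies all regrets by one factor.

In the *sum* $G\oplus H$, each player picks a strategy in both games and receives the total payoff. We have $(G\oplus H)_\lambda=G_\lambda\oplus H_\lambda$. A player's regret in a sum is the sum of her regrets at the marginal profiles. Hence the marginals of an $\varepsilon$-NE are $\varepsilon$-NE of the summands.

For $0<\delta\le1$, let $E_\delta$ be the set of points of the boundary $\partial Q$ at $\ell_\infty$-distance less than $\delta$ from a pole. It consists of four segments.

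**The source of hardness.** An instance of Pure-Circuit has nodes $1,\dots,m$, each the output of exactly one gate. Every gate involves three distinct nodes. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to these rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete [11, Theorem 2.1].

## 3 Game theoretic aspects: spite simulates altruism

We attach a game of matching pennies to $G$. Spiteful players bias their coins slightly in response to each other's play in $G$. These biases then supply exactly the incentives that altruistic players would have.

**Theorem 1.** *Given a game $G$, one can construct in polynomial time a game $\hat G$, whose pure strategies are pairs consisting of a strategy of $G$ and an auxiliary action, with the following property. For every $\lambda\in(-1,0]^2$, the first marginals of the NE of $\hat G_\lambda$ are exactly the NE of $G_{-\lambda}$.*

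*Proof.* Let $G$ be normalized, with $k$ rows. Put $h=2k$ and

$$U=h\begin{pmatrix}I_k&-I_k\end{pmatrix},\qquad V=-h\begin{pmatrix}D\\-D\end{pmatrix}.$$

Their entries have absolute value at most $h$, and

$$U\mathbf 1=0,\qquad \mathbf 1^TV=0,\qquad UV=-2h^2D .$$

Row chooses $(i,a)$ and Column chooses $(j,b)$, where $a,b\in\{1,\dots,h\}$. Define $\hat G=(\hat S+\hat D,\;\hat S-\hat D)$ by

$$\hat S=S_{ij}+U_{ib}+V_{aj},\qquad \hat D=2h^2\,[a=b],$$

where $[\cdot]$ is an indicator. By (1), up to a positive scaling for each player,

$$\hat G_\lambda=(\hat D+\alpha\hat S,\;-\hat D+\beta\hat S),\qquad \alpha=\frac{1+\lambda_R}{1-\lambda_R},\quad \beta=\frac{1+\lambda_C}{1-\lambda_C}.$$

Here $\alpha,\beta\in(0,1]$.

Let $x,\xi$ be Row's marginals and $y,\zeta$ be Column's. The expectations of $\hat D$ and $\hat S$ are $2h^2\xi^T\zeta$ and $x^TSy+x^TU\zeta+\xi^TVy$. So a profile is an NE exactly when each of the four marginals is separately optimal for its owner. Set

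$$\xi^*=\frac{\mathbf 1}{h}+\frac{\beta U^Tx}{2h^2},\qquad \zeta^*=\frac{\mathbf 1}{h}-\frac{\alpha Vy}{2h^2}.$$

These are probability vectors, with all entries at least $1/(2h)$.

The optimality conditions for $\xi$ and $\zeta$ say that $\xi$ maximizes, and $\zeta$ minimizes, $(\xi-\xi^*)^T(\zeta-\zeta^*)$. The pair $(\xi^*,\zeta^*)$ satisfies them. If $\zeta\ne\zeta^*$, the maximum over $\xi$ is positive, since one can move from $\xi^*$ in the direction $\zeta-\zeta^*$. The minimum over $\zeta$ is never positive. Hence the conditions force $\zeta=\zeta^*$, and symmetrically $\xi=\xi^*$.

Now $U\zeta^*=\alpha Dy$ and $(\xi^*)^TV=-\beta x^TD$. As $\alpha,\beta>0$, the conditions for $x$ and $y$ say that $(x,y)$ is an NE of $(S+\alpha D,\;S-\beta D)$. By (1), this is $G_{-\lambda}$ up to positive scalings. ∎

## 4 Computational complexity of choosing the levels and a Nash equilibrium

### 4.1 One game that is hard at all interior levels

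**Theorem 2.** *Given a Pure-Circuit instance and a rational $\delta\in(0,1]$ in binary, one can construct in polynomial time a game $G$ with the following property. For every real $\lambda\in Q\setminus E_\delta$, and in particular for every $\lambda\in(-1,1)^2$, each NE of $G_\lambda$ yields a solution of the instance. The solution is computed in polynomial time from the supports of the equilibrium, without knowing $\lambda$.*

We first replace the gates by affine functions. For a NOR gate with inputs $j,k$ and output $i$, let $F_i(z)=\frac12-z_j-z_k$. For a PURIFY gate with input $j$ and outputs $i,i'$, let $F_i(z)=z_j-\frac14$ and $F_{i'}(z)=z_j-\frac34$. Thus

$$F_i(z)=c_i+\sum_jA_{ij}z_j,$$

where $|c_i|\le\frac34$, $A_{ij}\in\{0,\pm1\}$, and each row of $A$ has at most two nonzero entries.

It suffices to find $z\in[0,1]^m$ such that, for every $i$,

$$F_i(z)\ge\tfrac14\ \Rightarrow\ z_i=1,\qquad F_i(z)\le-\tfrac14\ \Rightarrow\ z_i=0.\tag{2}$$

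Indeed, read every value in $(0,1)$ as $\bot$. The rules concerning Boolean inputs follow by substitution. At a PURIFY gate, $z_j\ge\frac12$ gives $z_i=1$ and $z_j\le\frac12$ gives $z_{i'}=0$, so some output is Boolean.

Let $K=200m$. The pure strategies are as follows.

- Row chooses $(i,s,\sigma)$: a node $i$, a position $s\in\{\frac12,\frac32,\dots,K-\frac12\}$, and a direction $\sigma\in\{-1,1\}$.
- Column chooses $(j,t)$: a node $j$ and a position $t\in\{0,1,\dots,K\}$.

*Block $i$* consists of the strategies with node $i$. Define the integer matrices

$$\begin{aligned}
P&=-K^4\,[i=j]\,\big((s-t)^2-\tfrac14\big),\\
W&=8mK\sigma(s-t)\,[i=j]+\sigma K(200c_i+A_{ij}t)+t^2,\\
Z&=K^4\,[i=j]+W.
\end{aligned}$$

We have $P\le0$, with equality when $i\ne j$ or $|s-t|=\frac12$. Also $|W|\le(8m+3)K^2\le K^3$.

The common payoff $P$ keeps the players adjacent within each block, but lets them step past each other at no cost. The zero-sum payoff $Z$ rewards whoever is ahead in direction $\sigma$. The players therefore overtake each other until they reach an end, however much weight they put on $P$.

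To *decode* a profile, give node $j$ the value $1$ if Column uses only position $K$ in block $j$. Give it $0$ if she uses only position $0$, and $\bot$ otherwise.

**Lemma 2.** *For all real $\alpha\ge1$ and $\beta\ge0$, every $\frac12$-WSNE of $(Z+\alpha P,\;-Z+\beta P)$ decodes to a solution.*

*Proof.* Let $p_i$ and $q_i$ be the probabilities that Row and Column give to block $i$. Let $u(i,s,\sigma)$ and $v(j,t)$ be the expected payoffs of their pure strategies.

*Step 1: Column uses at most two consecutive positions in each block.* The function $v(j,\cdot)$ is quadratic, with leading coefficient $-(1+\beta K^4p_j)\le-1$. If $t_1<t<t_2$ are integers, then

$$v(j,t)\ge\min\{v(j,t_1),v(j,t_2)\}+(t-t_1)(t_2-t).$$

The last term is at least $1$, so $t_1$ and $t_2$ cannot both be used.

It follows that Row has, in every block, a strategy whose expected $P$-payoff is zero. Since $P\le0$ and $|W|\le K^3$, her best payoff in block $i$ is within $K^3$ of $K^4q_i$. Therefore

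$$p_i>0\quad\Rightarrow\quad q_i\ge\max_jq_j-3/K>0.\tag{3}$$

*Step 2: both players use every block.* Take $i$ with $p_i\ge1/m$. By (3), Column uses block $i$. There she earns at most $-K^4/m+K^3=-199K^3$. In a block with $p_j=0$ she would earn at least $-K^3$. Hence $p_j>0$ for all $j$, and (3) gives

$$|q_j-1/m|\le3/K,\qquad\text{so}\qquad \frac1{2m}\le q_j\le\frac2m .\tag{4}$$

Let $\bar s_i$ and $\bar t_i$ be the players' mean positions conditional on block $i$, and put $z_i=\bar t_i/K$. We will prove (2).

*Step 3: Row stays next to Column.* For a number $\gamma_i$ independent of $s$ and $\sigma$,

$$u(i,s,\sigma)=\gamma_i-\alpha K^4q_i(s-\bar t_i)^2+\sigma\big(8mKq_i(s-\bar t_i)+\phi_i\big),\tag{5}$$

where $\phi_i=K^2\big(c_i/m+\sum_jA_{ij}q_jz_j\big)$. By (4),

$$|\phi_i-200K\,F_i(z)|\le6K.\tag{6}$$

If $|s-\bar t_i|\ge1$, Row can move $s$ one unit towards $\bar t_i$ and stay among her allowed positions. By (5), this gains at least $q_i(K^4-8mK)>\frac12$. Thus every used $(i,s,\sigma)$ satisfies

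$$|s-\bar t_i|<1.\tag{7}$$

In particular, Row uses at most two consecutive positions in each block. So Column also has, in every block, a strategy whose expected $P$-payoff is zero. Her best payoff in block $j$ is then within $K^3$ of $-K^4p_j$. She uses all blocks, so any two of the $p_j$ differ by at most $3/K$. Hence $p_j\ge1/(2m)$ for every $j$.

*Step 4: the players reach the correct end.* Suppose that $F_i(z)\ge\frac14$. By (4), (6) and (7), the coefficient of $\sigma$ in (5) is at least $50K-6K-16K>1$ at every used position. So Row uses only $\sigma=1$ in block $i$.

The gains from moving one unit up satisfy

$$\begin{aligned}
u(i,s+1,1)-u(i,s,1)&\ge4K-\alpha K^4q_i\big(2(s-\bar t_i)+1\big),\\
v(i,t+1)-v(i,t)&\ge K-\beta K^4p_i\big(2(t-\bar s_i)+1\big).
\end{aligned}\tag{8}$$

The first inequality follows from (4) and (5). For the second, the three terms of $-W$ contribute at least $8mKp_i\ge4K$, $-K$ and $-2K$, respectively.

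At a used strategy these gains are at most $\frac12$. Hence every used $s<K-\frac12$ satisfies $s>\bar t_i-\frac12$. Likewise, every used $t<K$ satisfies $t>\bar s_i-\frac12$, and this also holds trivially for $t=K$.

Let $s_0$ and $t_0$ be the smallest used positions in block $i$. Then $t_0>s_0-\frac12$. Both sides are integers, so $t_0\ge s_0+\frac12$. It follows that $s_0\le\bar t_i-\frac12$, which is possible only if $s_0=K-\frac12$. Thus $t_0=K$ and $z_i=1$.

If $F_i(z)\le-\frac14$, the same estimate shows that Row uses only $\sigma=-1$. The bounds (8) then hold for downward moves, with $\bar t_i-s$ and $\bar s_i-t$ in place of $s-\bar t_i$ and $t-\bar s_i$. Considering the largest used positions gives $z_i=0$. This proves (2). ∎

*Proof of Theorem 2.* We build four games, each responsible for one region of $Q$.

*Both players altruistic.* Let $G^+=(Z+P,\;-Z+P)$, and let $\lambda\in[0,1)^2$. Divide the payoffs of $G^+_\lambda$ by $1-\lambda_R$ and $1-\lambda_C$, respectively. The result is the game of Lemma 2, with

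$$\alpha=\frac{1+\lambda_R}{1-\lambda_R}\ge1,\qquad\beta=\frac{1+\lambda_C}{1-\lambda_C}\ge1 .$$

*Both players spiteful.* Let $G^-$ be obtained from $G^+$ by Theorem 1. For $\lambda\in(-1,0]^2$, every NE of $G^-_\lambda$ projects to an NE of $G^+_{-\lambda}$, which decodes to a solution.

*Away from the poles.* Let

$$H=\Big(Z+\tfrac2\delta P,\;\;-\big(1-\tfrac\delta2\big)Z+\tfrac2\delta P\Big).$$

Suppose that $\lambda\in Q$ has $\lambda_R\ge-1+\delta$ and $\lambda_C\le1-\delta$. Then

$$H_\lambda=\Big(aZ+\tfrac2\delta(1+\lambda_R)P,\;\;-bZ+\tfrac2\delta(1+\lambda_C)P\Big),$$

where $a=1-\lambda_R(1-\frac\delta2)\in[\frac\delta2,2]$ and $b=1-\frac\delta2-\lambda_C\ge\frac\delta2$. Dividing by $a$ and $b$ gives the game of Lemma 2, with $\alpha\ge1$ and $\beta\ge0$. So every $\frac\delta4$-WSNE of $H_\lambda$ decodes to a solution.

Let $H'$ be $H$ with the players exchanged. It has the same property when $\lambda_C\ge-1+\delta$ and $\lambda_R\le1-\delta$.

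If $\lambda$ is at distance at least $\delta$ from both poles, its larger coordinate is at least $-1+\delta$ and its smaller coordinate is at most $1-\delta$. So $H$ or $H'$ applies. Every other point of $Q\setminus E_\delta$ lies in $(0,1)^2$ or $(-1,0)^2$.

Now take $G=G^+\oplus G^-\oplus H\oplus H'$, which has polynomial size. The supports of an NE of $G_\lambda$ determine four assignments, one per summand. At least one is a solution, and we find it by checking the gates. ∎

### 4.2 Polynomial-time algorithms on the boundary

We next solve the game on the excluded segments. We use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [7], in the following form.

> Let $B$ be an integer matrix with $d$ columns, whose square submatrices have determinants of absolute value at most $\Theta$. Suppose that $\max\{c^Tz:Bz\le r\}$ and $\max\{c^Tz:Bz\le r'\}$ both have optimal solutions. Then each optimal solution of the first is within $\ell_\infty$-distance $d\,\Theta\,\|r-r'\|_\infty$ of an optimal solution of the second.

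**Theorem 3.** *Let $G$ be normalized with denominator $M$, and put*

$$\delta_G=\frac1{2\,(n+3)!\,M^{n+1}}.$$

*For every rational $\lambda\in E_{\delta_G}$, an exact NE of $G_\lambda$ can be computed in time polynomial in the encoding lengths of $G$ and $\lambda$.*

*Proof.* Scale the payoffs to integers in $\{0,\dots,M\}$. After exchanging the players if necessary, $\lambda$ is $(1,1-b)$ or $(-1,-1+b)$, with $0\le b<\delta_G$.

*Altruism.* Here $G_\lambda=(S,\;S-bR)$. Choose a cell that maximizes $S$ and, subject to this, minimizes $R$. Row cannot improve. If Column deviates to another maximizer of $S$, she does not decrease $R$. Any other deviation loses at least $1$ in $S$ and gains at most $bM\le1$ in $-bR$. So the cell is a pure NE.

*Spite.* Here $G_\lambda=(D,\;-D+bR)$. For a mixed strategy $w$ of Row, let $\Gamma(w)$ be the zero-sum game in which Row receives $x^TDy-b\,w^TRy$. Let $\Phi(w)$ be her set of optimal strategies. These are the $x$-parts of the optimal solutions of

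$$\max\ v\qquad\text{subject to}\qquad D^Tx-v\mathbf 1\ge bR^Tw,\quad \mathbf 1^Tx=1,\quad x\ge0.\tag{9}$$

Only the right-hand side depends on $w$. Apply the sensitivity theorem with $d\le n+1$ and $\Theta\le(n+1)!\,M^n$. Every point of $\Phi(w)$ is then within distance

$$(n+1)\,(n+1)!\,M^n\cdot bnM\,\|w-w'\|_\infty\le\tfrac12\|w-w'\|_\infty$$

of a point of $\Phi(w')$. So $\Phi$ is a set-valued contraction, and we can use Nadler's iteration [13].

Start from a pure strategy $x^0$, and let $x^{k+1}$ be a point of $\Phi(x^k)$ nearest to $x^k$ in $\ell_\infty$. Since $x^k\in\Phi(x^{k-1})$ for $k\ge1$, induction gives $\|x^{k+1}-x^k\|_\infty\le2^{-k}$.

Each iteration solves two linear programs: (9), and the nearest-point problem. Their integer constraint matrices do not depend on $k$. If we take basic optimal solutions, Cramer's rule shows that each iteration adds only polynomially many bits to the common denominator. Thus polynomially many iterations take polynomial time.

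Let $y$ be optimal for Column in $\Gamma(x^k)$. Then $x^{k+1}$ is a best response to $y$ in $G_\lambda$. Against $x^{k+1}$, Column's payoffs in $G_\lambda$ and in $\Gamma(x^k)$ differ by at most $bnM2^{-k}\le2^{-k-1}$. So $(x^{k+1},y)$ is a $2^{-k}$-WSNE of $G_\lambda$.

It remains to round. Let $I,J$ be the supports of this profile. Minimize $\tau\ge0$ over profiles supported within $I\times J$, subject to every strategy in $I$ and $J$ being within $\tau$ of a best response. This is a linear program with optimum at most $2^{-k}$. Its encoding length has a polynomial bound independent of $k$, $I$ and $J$. Hence its optimum is either zero or greater than $2^{-\ell}$, where $\ell$ is a fixed polynomial in the input length. For $k=\ell$ the optimum is zero, and an optimal solution is an exact NE. ∎

### 4.3 The classification

A set is *semilinear* if it is a finite union of pieces, each defined by finitely many weak or strict linear inequalities with rational coefficients.

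**Definition 1.** Fix a nonempty semilinear set $\Lambda\subseteq Q$. In $\mathrm{Exact}(\Lambda)$, we are given a normalized game $G$ and must output a rational $\lambda\in\Lambda$ and an NE of $G_\lambda$. In $\mathrm{Approx}(\Lambda)$, we are also given a rational $\varepsilon>0$ in binary, and an $\varepsilon$-NE suffices.

**Theorem 4.** *For every nonempty semilinear $\Lambda\subseteq Q$, the following hold.*

1. *If the closure of $\Lambda\cap\partial Q$ contains a pole, both problems are solvable in polynomial time.*
2. *If it does not, but the closure of $\Lambda$ contains a pole, then $\mathrm{Exact}(\Lambda)$ is PPAD-complete and $\mathrm{Approx}(\Lambda)$ is solvable in polynomial time.*
3. *Otherwise both problems are PPAD-complete. For $\mathrm{Approx}(\Lambda)$ this holds already with $\varepsilon=n^{-c}$, for a constant $c$ depending on $\Lambda$.*

*Proof.* Fixing one rational point of $\Lambda$ reduces both problems to finding an NE of a bimatrix game. So both are in PPAD.

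Suppose that a pole $\pi$ is in the closure of a semilinear set. Then it is in the closure of one nonempty piece. For any rational point $\lambda^0$ of that piece and any $\tau\in(0,1]$, the point $\pi+\tau(\lambda^0-\pi)$ also lies in the piece. We can therefore compute points of the set within any given rational distance of $\pi$ in polynomial time.

In case 1, apply this to $\Lambda\cap\partial Q$ to find a point of $\Lambda\cap E_{\delta_G}$. The number $\delta_G$ has polynomially many bits, so Theorem 3 gives a polynomial-time algorithm.

In case 2, $\Lambda$ is disjoint from $E_\delta$ for some fixed rational $\delta\in(0,1]$, so Theorem 2 gives hardness. For the approximation, choose $\lambda\in\Lambda$ within distance $\varepsilon$ of a pole $\pi$, and compute an NE of $G_\pi$. Moving the levels from $\pi$ to $\lambda$ changes the gain from any deviation by at most $\varepsilon$.

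In case 3, $\Lambda$ is at distance at least $\delta$ from both poles, for some fixed rational $\delta\in(0,1]$. Use the game $H\oplus H'$ from the proof of Theorem 2. Its dimensions and entries are bounded by polynomials in $m$, and $n\ge m$. Take any $\lambda\in\Lambda$ and any $n^{-c}$-NE of the normalized game at these levels. If $c$ is large enough, Lemma 1 turns its marginals into $\frac\delta4$-WSNE of $H_\lambda$ and $H'_\lambda$. One of them decodes to a solution. ∎

## 5 Regret under high altruism

In case 2 of Theorem 4, small regret is obtained by moving towards a pole. We now determine how fast the regret can be made to decrease when both players have the same level of altruism $1-\mu$. Write $G[\mu]=G_{(1-\mu,\,1-\mu)}$.

**Theorem 5.**

1. *Given a normalized game with denominator $M$ and a rational $\mu\in(0,1]$, one can compute in polynomial time a $\min\{\mu,\,3nM\mu^2\}$-NE of $G[\mu]$ that maximizes the social welfare $x^T(R+C)y$.*
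2. *There is a constant $c$ for which the following is PPAD-hard. Given a normalized game with $M\le n^c$, find a rational $\mu\in(0,1]$ and a $(\mu^2/n^c)$-NE of $G[\mu]$.*

*Proof.* For part 1, note that $G[\mu]=(S-\mu C,\;S-\mu R)$. Let $\omega$ be the largest entry of $S$, and choose a row containing it. Let $J$ be the set of columns in which this row equals $\omega$. Let $I$ be the set of rows that equal $\omega$ throughout $J$. Each row outside $I$ has an entry at most $\omega-1/M$ in some column of $J$. Each column outside $J$ has such an entry in some row of $I$.

On $I\times J$ the game $G[\mu]$ is constant-sum. Compute an equilibrium $(x^0,y^0)$ of this restriction by linear programming. Put $\tau=\min\{1,nM\mu\}$ and

$$x=(1-\tau)x^0+\tau\,\mathrm{unif}(I),\qquad y=(1-\tau)y^0+\tau\,\mathrm{unif}(J),$$

where $\mathrm{unif}$ denotes the uniform distribution. This profile has welfare $\omega$. Each player earns at least $\omega-\mu$, and no payoff exceeds $\omega$. So the regrets are at most $\mu$, which proves the claim when $nM\mu\ge1$.

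Suppose now that $\tau=nM\mu$. A row outside $I$ earns at most $\omega-\tau/(nM)=\omega-\mu$, so it is not a profitable deviation. For $i\in I$, the optimality of $x^0$ gives

$$x^TCy\le(x^0)^TCy^0+2\tau\le(Cy^0)_i+2\tau\le(Cy)_i+3\tau .$$

Deviating to $i$ therefore gains at most $3\tau\mu=3nM\mu^2$. The argument for Column is the same.

For part 2, use the game $G^+$ from Section 4.1. Its entries are integers of absolute value at most some integer $T=\mathrm{poly}(m)$, so its normalization has denominator $M=2T$. Before normalization,

$$G^+[\mu]=\big(\mu Z+(2-\mu)P,\;-\mu Z+(2-\mu)P\big).$$

By Lemma 2, every $\frac\mu2$-WSNE of this game decodes to a solution. Its entries lie in $[-2T,2T]$, so by Lemma 1 a $\mu^2/(128T)$-NE suffices. After normalization, the required regret is $\mu^2/(256T^2)$. Choose $c$ with $n^c\ge256T^2$. ∎

Consequently, unless PPAD = FP, no polynomial-time algorithm guarantees regret $\mathrm{poly}(n,M)\,\mu^{2+\gamma}$ for a fixed $\gamma>0$. Running it with a small enough $\mu$ would solve the problem in part 2.

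## 6 Related Work

The closest work is [12], which builds on the model of altruism of De Marco and Morgan [10]. The model, the idea of optimizing over the levels, and the linear regret bound near the poles used in Theorem 4 all come from [12]. Its hardness proof maps a game $(A,B)$ to $(A-\lambda_RB,\;B-\lambda_CA)$, and so depends on the levels. Theorem 2 reverses the quantifiers: the game is fixed first, and the levels are chosen afterwards. Taking $\Lambda$ to be one point recovers hardness at every fixed rational pair other than the poles. This includes the case $\lambda_R\lambda_C=-1$ left open in [12], although their substitution also works there. Apt and Schäfer [2] choose a level for a different purpose, namely to make a social optimum stable.

The PPAD-completeness of bimatrix games is due to Chen, Deng and Teng [6], following Daskalakis, Goldberg and Papadimitriou [8]. Our term $K^4[i=j]$ is the hide-and-seek device of those reductions. It is normally made larger than all other payoffs. That is impossible here, since the weight on $P$ is unbounded, and Steps 1–3 of Lemma 2 deal with this. Boodaghians, Brakensiek, Hopkins and Rubinstein [5] show that hardness survives random perturbations of constant size. In our setting the solver chooses the perturbation, and may bring the game arbitrarily close to an easy one.

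The idea of two opponents who must stay close while being pushed in the same direction comes from min-max optimization with coupled constraints. It appears in Daskalakis, Skoulakis and Zampetakis [9], and in a simpler form in Bernasconi, Castiglioni, Celli and Farina [3]. Lemma 2 adapts this idea to a normal-form game, with the constraint replaced by a common payoff of unknown weight. Zero-sum and common-payoff interactions are also combined in the recent hardness results for two-team games [1, 4]. Those results concern more than two players with prescribed payoffs, and our proofs do not use them.

## 7 Conclusions and future work

We classified the semilinear sets of levels according to the complexity of finding levels and an equilibrium together. For exact equilibria, unless PPAD = FP, the freedom to choose helps precisely when one player may be fully altruistic or fully spiteful and the other may come arbitrarily close to the same level.

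Two quantitative questions remain. Theorem 5 determines the regret exponent under altruism, but we do not know the exponent under spite. Also, the proof of Theorem 3 gives easy segments of length $1/M$ under altruism, but only exponentially short ones under spite. It would be interesting to know whether the spiteful segments can have length $1/\mathrm{poly}(n,M)$.
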